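\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\Th}{T^{\rm high}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Optimal compact stencils and componentwise multigrid relaxation\\ for the Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the two-dimensional marker-and-cell discretization of the Stokes equations, He used the nine-point mass stencil as an approximate inverse of the Laplacian. The resulting optimal smoothing factors are $\frac13$ for distributive and Braess--Sarazin relaxation and $\sqrt{1/3}$ for $\sigma$-Uzawa relaxation. We improve these results in the same framework of local Fourier analysis on uniform grids. In every dimension $d\ge2$ we construct a best $3^d$-point stencil for the Laplacian. Its smoothing factor satisfies $\mu_d<\frac3{11}$ for all $d$, with $\mu_3\approx0.197$; the value $\mu_2\approx0.160$ was known. We then optimize $\nu$ sweeps of the Stokes relaxations over all sweep-dependent parameters and over one symmetric $3^d$-point stencil shared by all components and sweeps. The optimum is $1/T_\nu(1/\mu_d)$ for distributive and exact Braess--Sarazin relaxation, where $T_\nu$ is the Chebyshev polynomial, and it is the square root of this number for $\sigma$-Uzawa relaxation. For one sweep of inexact Braess--Sarazin relaxation it is $\mu_d$. In two dimensions we go below the one-sweep optima by giving the velocity components different nine-point stencils. This yields $\frac38$ for $\sigma$-Uzawa and $\frac19$ for exact Braess--Sarazin relaxation, with the sparsity of the mass-based schemes.
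\end{abstract}

\section{Introduction}\label{sec:intro}

The efficiency of a multigrid solver for the Stokes equations depends largely on its relaxation scheme. Three standard block-structured choices are distributive relaxation (DR) \cite{BD}, Braess--Sarazin relaxation (BSR) \cite{BS}, and Uzawa relaxation \cite{GNOR}. Each needs an approximate inverse of the discrete Laplacian, and explicit stencils are attractive for this purpose because they can be applied in parallel. We ask how small the smoothing factor of local Fourier analysis (LFA) \cite{TOS} can be for the marker-and-cell (MAC) discretization when the stencils are \emph{compact}, that is, symmetric and supported on $3^d$ points.

In two dimensions, He and MacLachlan \cite{HM} obtained the optimal factors $\frac35$ for DR and BSR and $\sqrt{3/5}$ for $\sigma$-Uzawa relaxation with the Jacobi approximation. He \cite{He} lowered them to $\frac13$ and $\sqrt{1/3}$ with the bilinear mass stencil $Q$ of \cite{GH}, and treated coarsening by three in \cite{He3}. These two papers study inexact BSR (IBSR) only numerically. For the scalar Laplacian, He, Liu and Wang \cite{HLW} found the best nine-point stencil, with factor $\mu_2=(9+8\sqrt{10})/215\approx0.160$. In three dimensions the mass stencil gives $\frac{131}{212}$ \cite{GH}, and the best seven-point stencil gives $\frac{25}{73}$ \cite{HLW}. The analytical optimization of the 27-point stencil was left open in \cite{HLW}. Numerically optimized stencils for Poisson problems are used in \cite{Ast}, and numerically computed sweep-dependent smoothers for Stokes problems in \cite{Saye}.

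The benchmark in two dimensions is therefore the result of inserting the stencil of \cite{HLW} into the schemes of \cite{He}. This gives $0.160$ for DR and BSR and $0.399$ for $\sigma$-Uzawa relaxation. We go beyond it in three directions, always within LFA with standard coarsening.

First, we solve the scalar problem in every dimension $d\geq 2$ (Theorems \ref{thm:scalar} and \ref{thm:values}). An optimal compact stencil $W_d$ is given by one interpolation formula. Its factor $\mu_d$ is about $0.197$ for $d=3$ and stays below $\frac3{11}$ for all $d$.

Second, when all components and sweeps share one stencil, we find the exact optimum of DR, exact BSR and $\sigma$-Uzawa relaxation for any number $\nu$ of sweeps with sweep-dependent parameters (Theorems \ref{thm:DR}, \ref{thm:BSR} and \ref{thm:U}). For DR and BSR this is the familiar Chebyshev acceleration \cite{ABHT}. For $\sigma$-Uzawa relaxation it is a problem in $3\nu$ parameters for noncommuting matrices. With the mass stencil its solution is $T_\nu(3)^{-1/2}$, and the value in \cite{He} is the case $\nu=1$. We also prove that one optimal sweep of IBSR has the same factor as exact BSR (Theorem \ref{thm:IBSR}), as observed in \cite{He,He3}.

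Third, we show that in two dimensions the scalar optimum is not a barrier for the Stokes system. With different nine-point stencils for the two velocity components, one sweep of exact BSR attains $\frac19<\mu_2$, and one sweep of $\sigma$-Uzawa relaxation attains $\frac38<\sqrt{\mu_2}$ (Theorems \ref{thm:BSRc} and \ref{thm:Uc}). We do not claim that these two values are optimal. For DR we prove that no such gain is possible.

Section \ref{sec:disc} describes the discretization and the schemes, and Section \ref{sec:smooth} contains the smoothing analysis. In Section \ref{sec:perf} we bound the two-grid factor of exact BSR with $W_2$ and compare costs. Section \ref{sec:concl} concludes.

\section{Discretization and relaxation schemes}\label{sec:disc}

We consider $-\triangle\bu+\nabla p=\boldsymbol f$, $\nabla\cdot\bu=0$ in dimension $d\ge2$ on an infinite uniform grid of mesh size $h$. The MAC scheme stores the pressure at cell centers and the $j$th velocity component at the centers of the faces normal to the $j$th axis. Central differences give
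\begin{equation}\label{eq:system}
\mathcal L\begin{pmatrix}\bu\\p\end{pmatrix}
=\begin{pmatrix}A&B^T\\B&0\end{pmatrix}\begin{pmatrix}\bu\\p\end{pmatrix}
=\begin{pmatrix}\boldsymbol f\\0\end{pmatrix}.
\end{equation}
Here $A$ applies the $(2d+1)$-point negative Laplacian $A_s$ to each component, and $B^T$ is the discrete gradient. The operator $A_p=BB^T$ has the same stencil as $A_s$, and $AB^T=B^TA_p$.

\subsection{Relaxation schemes}

All approximate inverses $W$ below are finite stencils with real coefficients satisfying $w_{-k}=w_k$, so their symbols are real. We call $W$ \emph{compact} if it is supported in $\{-1,0,1\}^d$. We approximate $A^{-1}$ by
\[
C^{-1}=\diag(W^{(1)},\dots,W^{(d)}).
\]
If all stencils in a scheme equal one $W$, we speak of a \emph{common} stencil, and otherwise of \emph{componentwise} stencils. The schemes of \cite{He} use the common stencil
\[
Q=\frac{h^2}{36}\begin{bmatrix}1&4&1\\4&16&4\\1&4&1\end{bmatrix}.
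\]
A sweep computes a correction $(\delta\bu,\delta p)$ from the residual $(r_{\bu},r_p)$ of \eqref{eq:system} and adds $\omega(\delta\bu,\delta p)$ to the iterate. The parameters $\omega$, $\sigma$ and $\alpha\ne0$ are real numbers.

\medskip
{\bf Distributive relaxation}: With a further stencil $W^{(p)}$ on the pressure grid,
\[
\delta\bu^*=\alpha^{-1}C^{-1}r_{\bu},\quad
\delta p^*=\alpha^{-1}W^{(p)}(r_p-B\delta\bu^*),\quad
\begin{pmatrix}\delta\bu\\\delta p\end{pmatrix}=P\begin{pmatrix}\delta\bu^*\\\delta p^*\end{pmatrix},\quad
P=\begin{pmatrix}I&B^T\\0&-A_p\end{pmatrix}.
\]

{\bf Braess--Sarazin relaxation}: The exact version is
\begin{equation}\label{eq:BSR}
BC^{-1}B^T\delta p=BC^{-1}r_{\bu}-\alpha r_p,\qquad
\delta\bu=\alpha^{-1}C^{-1}(r_{\bu}-B^T\delta p).
\end{equation}
For this version we always assume that the symbol of $C^{-1}$ is definite at the high frequencies. IBSR replaces the solve for $\delta p$ by one Jacobi step with weight $\omega_J$ and zero initial guess. The diagonal of $BC^{-1}B^T$ is a constant $c$, so this step reads
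\begin{equation}\label{eq:IBSR}
\delta p=\sigma(\alpha^{-1}BC^{-1}r_{\bu}-r_p),\qquad\sigma=\alpha\omega_J/c.
\end{equation}
We take $\sigma$ as the free parameter.

\medskip
{\bf $\sigma$-Uzawa relaxation}: Here
\[
\delta\bu=\alpha^{-1}C^{-1}r_{\bu},\qquad\delta p=\sigma(B\delta\bu-r_p).
\]
The value $\sigma=0$ means that the pressure is not updated.

\section{Smoothing analysis}\label{sec:smooth}

A tilde denotes the Fourier symbol at a frequency $\bth\in(\mathbb R/2\pi\mathbb Z)^d$. Put
\[
x_j=\sin^2(\theta_j/2),\qquad m=x_1+\dots+x_d,\qquad\text{so that}\quad\widetilde A_s=4m/h^2.
\]
For standard coarsening, the closure of the set of high frequencies is
\[
\Th=\{\bth:\max_jx_j\ge\tfrac12\}.
\]
It is connected, being a union of slabs that all contain $(\pi,\dots,\pi)$.

\begin{definition}
Let $\mathcal S_1,\dots,\mathcal S_\nu$ be the error-propagation operators of $\nu$ sweeps of one scheme, with the same stencils but possibly different parameters. Their smoothing factor is the maximum over $\Th$ of the spectral radius of $\widetilde{\mathcal S}_\nu\cdots\widetilde{\mathcal S}_1$. The optimal smoothing factor is its minimum over the parameters of all $\nu$ sweeps.
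\end{definition}

For $\nu=1$ this is the definition in \cite{He}. We do not take a $\nu$th root.

To simplify the symbols, let $\bth\neq0$ and define
\[
\beta=\frac{2\sqrt m}h,\qquad\bn=\frac1{\sqrt m}\big(\sin(\theta_j/2)\big)_{j=1}^d,\qquad\Pi=I-\bn\bn^T.
\]
Then $\bn$ is a real unit vector, and $B^T$ and $B$ have the symbols $i\beta\bn$ and $-i\beta\bn^T$. We write the Fourier coefficient of the pressure as $-i\beta\hat p$. An error $(\bu,\hat p)$ then has the residual
\begin{equation}\label{eq:res}
r_{\bu}=-\beta^2(\bu+\bn\hat p),\qquad r_p=i\beta\,\bn^T\bu .
\end{equation}
For a stencil $W$ let $\lambda_W=\widetilde W\widetilde A_s$, and put $\Lambda=\diag(\lambda_{W^{(1)}},\dots,\lambda_{W^{(d)}})$. If $\widetilde W=h^2q/4$, then $\lambda_W=mq$.

We call $W$ \emph{admissible} if $\lambda_W>0$ on $\Th$. The range of $\lambda_W$ on $\Th$ is then an interval $[\eta_1,\eta_2]$. It is nondegenerate because $\lambda_W$ is a trigonometric polynomial that vanishes at $0$. The optimal smoothing factor of $W$ for the Laplacian is
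\[
\mu(W)=\min_\omega\max_{\Th}|1-\omega\lambda_W|=\frac{\eta_2-\eta_1}{\eta_2+\eta_1}.
\]
For $Q$ the interval is $[\frac89,\frac{16}9]$, and $\mu(Q)=\frac13$ \cite{GH}.

We first minimize $\mu(W)$. Let $g(0)=3$ and $g(k)=1/k$ for $k\ge1$. Let $q_d(x_1,\dots,x_d)$ be the polynomial that is affine in each variable and equals $g(k)$ at every vertex of $[0,1]^d$ with $k$ ones. Equivalently,
\[
q_d(x)=\mathbb E\,g(N),
\]
where $N$ is a sum of independent Bernoulli variables with means $x_1,\dots,x_d$. Since $x_j=(1-\cos\theta_j)/2$, the function $h^2q_d/4$ is the symbol of a compact stencil $W_d$. Define
\[
\kappa_d=\max_{\Th}mq_d,\qquad\mu_d=\frac{\kappa_d-1}{\kappa_d+1}.
\]
For $d=2$ we have $q_2=3-2m+\frac32x_1x_2$ and
\[
W_2=\frac{h^2}{128}\begin{bmatrix}3&10&3\\10&44&10\\3&10&3\end{bmatrix},
\]
a multiple of the stencil of \cite[Theorem 3.1]{HLW}. The weights of $W_3$ at the center and at the face, edge and corner neighbors are $h^2/1536$ times $376$, $76$, $22$ and $7$, respectively.

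\begin{theorem}\label{thm:scalar}
The range of $\lambda_{W_d}$ on $\Th$ is $[1,\kappa_d]$, so that $\mu(W_d)=\mu_d$. Every admissible compact stencil $W$ satisfies $\mu(W)\ge\mu_d$.
\end{theorem}

\begin{proof}
Let $q$ be any symmetric polynomial that is affine in each variable, with value $\gamma(k)$ at the vertices with $k$ ones. If $N'$ is the sum of the Bernoulli variables with means $x_2,\dots,x_d$, then
\begin{equation}\label{eq:cond}
q(x)=\sum_{k=0}^{d-1}\Pr(N'=k)\,\phi^\gamma_k(x_1),\qquad\phi^\gamma_k(r)=(1-r)\gamma(k)+r\gamma(k+1).
\end{equation}
By symmetry it suffices to consider high frequencies with $x_1\ge\frac12$.

For $r\in[\frac12,1]$ we have $\phi_0^g(r)=3-2r\ge1/r$, because $(2r-1)(1-r)\ge0$. For $k\ge1$, convexity gives $\phi^g_k(r)\ge1/(k+r)$. By Jensen's inequality,
\[
q_d(x)\ge\mathbb E\frac1{N'+x_1}\ge\frac1m .
\]
Equality holds at the nonzero vertices, which proves the first claim.

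Now let $W$ be admissible and compact, scaled so that $\eta_1=1$. Average $W$ over all permutations and reflections of the axes. These maps preserve $\Th$ and $m$. The average therefore has a symbol $h^2q/4$ with $q$ as in \eqref{eq:cond} and $1\le mq\le\eta_2$ on $\Th$.

At the vertices, the lower bound gives $\gamma(k)\ge g(k)$ for $k\ge1$. Hence $\phi_k^\gamma\ge\phi_k^g$ on $[0,1]$ for $k\ge1$. At $(\frac12,0,\dots,0)$ and $(1,0,\dots,0)$ it gives
\[
\phi^\gamma_0(\tfrac12)\ge2=\phi_0^g(\tfrac12),\qquad\phi^\gamma_0(1)\ge1=\phi_0^g(1).
\]
Both functions are affine, so $\phi_0^\gamma\ge\phi_0^g$ on $[\frac12,1]$. By \eqref{eq:cond}, $q\ge q_d$ on $\Th$. Thus $\eta_2\ge\kappa_d$, and $\mu(W)\ge\mu_d$.
\end{proof}

\begin{theorem}\label{thm:values}
For every $d\ge2$ we have $\mu_d<\frac3{11}$. Moreover,
\[
\mu_2=\frac{9+8\sqrt{10}}{215}\approx0.1595,\qquad
\mu_3=\frac{129383+3169\sqrt{3169}}{1383911+3169\sqrt{3169}}\approx0.1970.
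\]
\end{theorem}

\begin{proof}
We use the averaging argument of Hoeffding \cite{Hoe}. The second differences of $g$ are positive. If $x_i+x_j$ and the remaining variables are fixed, then $q_d$ is affine in $x_ix_j$, and its slope is an average of these second differences. Moving $x_i$ and $x_j$ toward each other therefore increases $q_d$ strictly. It follows that, for fixed $m$ and subject to $x_1\ge\frac12$, the maximizer of $q_d$ has the form
\begin{equation}\label{eq:maximizer}
(\tfrac12,y,\dots,y),\ y\le\tfrac12,\ \text{ if }m\le\tfrac d2;\qquad
(y,\dots,y),\ y\ge\tfrac12,\ \text{ if }m\ge\tfrac d2 .
\end{equation}

For $d=2$, the values of $mq_2$ on these segments are $(\frac12+y)(2-\frac54y)$ and $6y-8y^2+3y^3$. The first increases on $[0,\frac12]$. The second has its maximum over $[0,1]$ at $y=(8-\sqrt{10})/9>\frac12$. Hence $\kappa_2=(272+20\sqrt{10})/243$.

For $d=3$, the values are
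\[
F_1(y)=\tfrac1{24}(24+66y-109y^2+44y^3),\qquad F_2(y)=9y-18y^2+\tfrac{27}2y^3-\tfrac72y^4 .
\]
On $[\frac12,1]$ the quadratic $F_2''$ changes sign once, from negative to positive. Since $F_2'(\frac12)=-\frac58$ and $F_2'(1)=-\frac12$, the function $F_2$ decreases there. So $\kappa_3$ is the maximum of $F_1$ on $[0,\frac12]$. It is attained at $y=(109-\sqrt{3169})/132$ and equals $(756647+3169\sqrt{3169})/627264$.

For the uniform bound, fix a high frequency. Put $r=m-\frac12\geq0$ and $\bar g(k)=\frac12(g(k)+g(k+1))$. Appending zeros to $x$ changes neither $m$ nor $N$. By \eqref{eq:maximizer} in dimension $D+1\ge\max(d,2m)$, we get $q_d(x)\le\mathbb E\,\bar g(N_D)$, where $N_D$ is binomial with $D$ trials and mean $r$. Since $\bar g$ is bounded, the Poisson limit $D\to\infty$ gives
\[
mq_d(x)\le(r+\tfrac12)e^{-r}\sum_{k\ge0}\bar g(k)\frac{r^k}{k!}=e^{-r}\sum_{k\ge0}c_k\frac{r^k}{k!},
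\]
where $c_0=1$ and $c_k=\frac12\bar g(k)+k\bar g(k-1)$ for $k\ge1$. We have
\[
c_1=\tfrac{19}8,\quad c_2=\tfrac{41}{24},\quad c_3=\tfrac{67}{48},\quad c_4=\tfrac{307}{240},\qquad
c_k\le\tfrac1{2k}+\tfrac k{k-1}<\tfrac74\quad(k\ge5).
\]
Consequently,
\[
e^r\big(\tfrac74-mq_d(x)\big)\ge\sum_{k\ge0}(\tfrac74-c_k)\frac{r^k}{k!}\ge\frac34-\frac58r+\frac{r^3}{18}+\frac{r^4}{54}.
\]
The last polynomial is convex for $r\ge0$. At $r=\frac32$ its derivative is $0$ and its value is $\frac3{32}$. Hence $\kappa_d<\frac74$, that is, $\mu_d<\frac3{11}$.
\end{proof}

For several sweeps we use the following classical fact; see \cite[Section 6.11]{Saad}. Let $0<\eta_1<\eta_2$ and $\mu=(\eta_2-\eta_1)/(\eta_2+\eta_1)$. Among real polynomials $R$ of degree at most $\nu$ with $R(0)=1$, the least value of $\max_{[\eta_1,\eta_2]}|R|$ is
\[
\varepsilon_\nu(\mu)=\frac1{T_\nu(1/\mu)} .
\]
It is attained by
\begin{equation}\label{eq:cheb}
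R_\nu(\lambda)=\prod_{j=1}^\nu\Big(1-\frac\lambda{\alpha_j}\Big),\qquad
\alpha_j=\frac{\eta_1+\eta_2}2+\frac{\eta_2-\eta_1}2\cos\frac{(2j-1)\pi}{2\nu}.
\end{equation}
Note that $\varepsilon_1(\mu)=\mu$ and that $\varepsilon_\nu$ is increasing on $(0,1)$.

\begin{lemma}\label{lem:poly}
Let $R$ be a real polynomial of degree at most $\nu$ with $R(0)=1$. Then $\max_{\Th}|R(\lambda_W)|$ is at least $\varepsilon_\nu(\mu(W))$ if $W$ is admissible, and at least $\varepsilon_\nu(\mu_d)$ if $W$ is compact.
\end{lemma}

\begin{proof}
The first claim is the fact just quoted. For the second, if $\lambda_W$ vanishes somewhere on $\Th$, then the maximum is at least $1$. Otherwise $W$ or $-W$ is admissible, and we apply the first claim and Theorem \ref{thm:scalar}.
\end{proof}

For componentwise stencils in two dimensions we need more notation. Write $(x,y)=(x_1,x_2)$, $\xi=xy$ and $\bt=(-n_2,n_1)^T$. On $\Th$,
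\begin{equation}\label{eq:region}
\tfrac12\le m\le2,\qquad\max(0,m-1)\le\xi\le m^2/4,\qquad(x-y)^2=m^2-4\xi .
\end{equation}
If $W^{(1)}$ and $W^{(2)}$ have the symbols $h^2q_u/4$ and $h^2q_v/4$, then the entries of $\Lambda$ in the basis $\bn,\bt$ satisfy
\begin{equation}\label{eq:GHJ}
\begin{gathered}
G:=\bn^T\Lambda\bn=xq_u+yq_v,\qquad H:=\bt^T\Lambda\bt=yq_u+xq_v,\\
J:=\bn^T\Lambda\bt,\qquad J^2=\xi(q_u-q_v)^2 .
\end{gathered}
\end{equation}
A common stencil forces $G=H$. Exact BSR mainly needs $H$ to be nearly constant, while Uzawa relaxation mainly needs this of $G$. Componentwise stencils let us favor the entry that matters. All decimal constants in the proofs below are exact.

\subsection{Distributive relaxation}

\begin{theorem}\label{thm:DR}
For a common admissible stencil $W$, the optimal smoothing factor of $\nu$ sweeps of DR is $\varepsilon_\nu(\mu(W))$. The minimum over all compact stencils $W^{(1)},\dots,W^{(d)},W^{(p)}$, equal or not, is $\varepsilon_\nu(\mu_d)$. It is attained by the common stencil $W_d$.
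\end{theorem}

\begin{proof}
On $\Th$ the symbol $\widetilde P$ is invertible, and $\mathcal LP=\left(\begin{smallmatrix}A&0\\B&A_p\end{smallmatrix}\right)$. As in \cite{HM,He}, each $\widetilde P^{-1}\widetilde{\mathcal S}_j\widetilde P$ is therefore lower triangular. Its diagonal entries are $1-\omega_j\lambda_V/\alpha_j$, where $V$ runs through the $d+1$ stencils. The eigenvalues of the product are thus $\prod_j(1-\omega_j\lambda_V/\alpha_j)$. Lemma \ref{lem:poly} gives the lower bounds. They are attained with $\omega_j=1$ and $\alpha_j$ from \eqref{eq:cheb}.
\end{proof}

\subsection{Braess--Sarazin-type relaxation schemes}

{\bf Exact Braess--Sarazin relaxation}: By \eqref{eq:res}, the equations \eqref{eq:BSR} become
\begin{equation}\label{eq:BSRsym}
\alpha\Lambda^{-1}\delta\bu+\bn\,\delta\hat p=-(\bu+\bn\hat p),\qquad\bn^T\delta\bu=-\bn^T\bu .
\end{equation}
If $\bu=0$, then $\delta\bu=0$ and $\delta\hat p=-\hat p$. If $\bu\perp\bn$, then $\delta\bu\perp\bn$ and $\alpha\Pi\Lambda^{-1}\delta\bu=-\bu$. So every sweep preserves the chain of subspaces
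\[
\{0\}\subset\{\bu=0\}\subset\{\bn^T\bu=0\}\subset\mathbb C^{d+1}.
\]
On the three successive quotients it acts as
\begin{equation}\label{eq:flag}
1-\omega,\qquad I-\frac\omega\alpha\big(\Pi\Lambda^{-1}|_{\bn^\perp}\big)^{-1},\qquad1-\omega .
\end{equation}

\begin{theorem}\label{thm:BSR}
For a common admissible stencil $W$, the optimal smoothing factor of $\nu$ sweeps of exact BSR is $\varepsilon_\nu(\mu(W))$. The minimum over all common compact stencils is $\varepsilon_\nu(\mu_d)$, attained by $W_d$.
\end{theorem}

\begin{proof}
Here $\Lambda=\lambda_WI$. By \eqref{eq:flag}, the eigenvalues of the product are $\prod_j(1-\omega_j)$ and $\prod_j(1-\omega_j\lambda_W/\alpha_j)$. Apply Lemma \ref{lem:poly} for the lower bounds. For equality take $\omega_j=1$ and $\alpha_j$ from \eqref{eq:cheb}.
\end{proof}

The restriction to a common stencil cannot be dropped. In the stencils below, the horizontal direction is the first coordinate.

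\begin{theorem}\label{thm:BSRc}
Let $d=2$ and
\[
W^{(1)}=\frac{h^2}{3200}\begin{bmatrix}81&158&81\\302&996&302\\81&158&81\end{bmatrix},\qquad
W^{(2)}=\frac{h^2}{3200}\begin{bmatrix}81&302&81\\158&996&158\\81&302&81\end{bmatrix}.
\]
One sweep of exact BSR with $\alpha=\frac98$ and $\omega=1$ has smoothing factor $\frac19$.
\end{theorem}

\begin{proof}
The symbols correspond to
\[
q_u(x,y)=2.8-2.32x-1.6y+1.62xy,\qquad q_v(x,y)=q_u(y,x).
\]
Their values at the vertices of $[0,1]^2$ are $2.8$, $0.48$, $1.2$ and $0.5$, so $q_u,q_v\ge0.48$. From \eqref{eq:GHJ},
\[
G\ge0.48m,\qquad H=2.8m-1.6m^2+(1.62m-1.44)\xi,\qquad J^2=0.5184\,\xi(m^2-4\xi).
\]
By \eqref{eq:flag}, the eigenvalues are $0$, $0$ and $1-\frac89\lambda_B$, where
\[
\lambda_B=(\bt^T\Lambda^{-1}\bt)^{-1}=H-J^2/G .
\]
Since $\lambda_B=1$ at $x=y=1$, it remains to show that $1\le\lambda_B\le\frac54$ on $\Th$.

\emph{Upper bound.} We use $\lambda_B\le H$. If $m\le\frac89$, then $H\le2.8m-1.6m^2\le1.225$. If $m=1+r\ge\frac89$, then $\xi\le m^2/4$ gives
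\[
H\le1.245+0.095r-0.745r^2+0.405r^3 .
\]
For $r\le\frac12$ this is at most $1.245+0.095r-0.5r^2<1.25$. For $\frac12\le r\le1$ it is at most $1.245+r(0.095-0.34r)<1.25$.

\emph{Lower bound.} The estimate for $G$ gives
\[
\lambda_B-1\ge\Psi(\xi):=(2m-1)(1-0.8m)-0.18(8-3m)\xi+4.32\,\xi^2/m .
\]
This quadratic in $\xi$ is smallest at $\xi_*=m(8-3m)/48\in(0,\frac19]$. There are three cases.
\begin{enumerate}
\item Let $m\le\frac34$. Then $(x-\frac12)(y-\frac12)\le0$, that is, $\xi\le(2m-1)/4$. Dropping the last term of $\Psi$ gives $\Psi\ge(2m-1)(0.64-0.665m)\ge0$.
\item Let $\frac34\le m\le\frac{10}9$. The concave function $(2m-1)(1-0.8m)$ is at least $\frac{11}{81}$ on this interval. Hence
\[
\Psi\ge\Psi(\xi_*)\ge\tfrac{11}{81}-4.32\,\xi_*^2/m\ge\tfrac{11-5.76}{81}>0 .
\]
\item Let $m=1+r\ge\frac{10}9$. Then $\xi\ge r\ge\xi_*$, so
\[
\Psi(\xi)\ge\Psi(r)=\frac{1-r}{1+r}\,(0.2-0.9r+1.06r^2)\ge0 ,
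\]
because the last quadratic has discriminant $0.81-0.848<0$.\qedhere
\end{enumerate}
\end{proof}

{\bf Inexact Braess--Sarazin relaxation}: For one sweep with a common stencil, the Schur complement solve can be omitted at no loss in the smoothing factor.

\begin{theorem}\label{thm:IBSR}
For a common admissible stencil $W$, the optimal smoothing factor of one sweep of IBSR is $\mu(W)$. It is attained at $\omega=\sigma=1$ and $\alpha=(\eta_1+\eta_2)/2$. The minimum over all common compact stencils is $\mu_d$, attained by $W_d$.
\end{theorem}

\begin{proof}
Errors with $\bu\perp\bn$ and $\hat p=0$ are multiplied by $1-\omega\lambda_W/\alpha$. Lemma \ref{lem:poly} gives the lower bounds.

For the stated parameters put $s=1-\lambda_W/\alpha$, so that $|s|\le\mu(W)<1$. The errors $(u_n\bn,\hat p)$ form a complementary invariant subspace. By \eqref{eq:BSR}--\eqref{eq:res}, their new values are $\hat p'=s(u_n+\hat p)$ and $u_n'=su_n-(1-s)\hat p'$. The sweep therefore acts on this subspace as
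\[
s\begin{pmatrix}s&s-1\\1&1\end{pmatrix}.
\]
The matrix multiplying $s$ has determinant $1$ and trace $1+s\in(0,2)$, so its eigenvalues lie on the unit circle. Every eigenvalue of the sweep thus has modulus $|s|$.
\end{proof}

\begin{remark}
For $W=Q$, the constant in \eqref{eq:IBSR} is $c=\frac43$. Hence $\alpha=\frac43$ and $\omega=\omega_J=1$ give the factor $\frac13$, which was found numerically in \cite{He}. For a fixed stencil the proof uses only the range of $\lambda_W$. With the range $[\frac56,\frac{16}9]$ for coarsening by three, it also proves the value $\frac{17}{47}$ observed in \cite{He3}. The Jacobi case in two dimensions is treated in \cite{HM}.
\end{remark}

\subsection{Uzawa-type relaxation}

By \eqref{eq:res}, a $\sigma$-Uzawa sweep maps $(\bu,\hat p)$ to $(\bu+\omega\,\delta\bu,\ \hat p+\omega\,\delta\hat p)$, where
\begin{equation}\label{eq:Usym}
\delta\bu=-\alpha^{-1}\Lambda(\bu+\bn\hat p),\qquad\delta\hat p=\sigma\bn^T(\bu+\delta\bu).
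\end{equation}
A square-root relation between the velocity and Uzawa smoothing factors appears in \cite{GNOR,HM,He}. The computations in \cite{HM,He} rest on a factorization of the characteristic polynomial, which is not available for componentwise stencils. We use a matrix inequality instead. The symbol $\preceq$ denotes the semidefinite order.

\begin{lemma}\label{lem:U}
Let $0<\rho<1$, $b=2/(1+\rho^2)$, $0<\tau<b$ and $\gamma>0$. Choose
\[
\omega=\frac{b-1}{b-\tau},\qquad\sigma=\frac b\tau-1,\qquad\alpha=\frac{\gamma\omega}\tau .
\]
If the real symmetric matrix $\Lambda$ satisfies
\begin{equation}\label{eq:LMI}
(1-\rho^2)\bn\bn^T+\frac{1-\rho}\tau\Pi\ \preceq\ \frac\Lambda\gamma\ \preceq\ (1+\rho^2)\bn\bn^T+\frac{1+\rho}\tau\Pi,
\end{equation}
then the sweep \eqref{eq:Usym} has spectral radius at most $\rho$.
\end{lemma}

\begin{proof}
By scaling we may take $\gamma=1$. Suppose that $(\bu,\hat p)$ is an eigenvector with eigenvalue $z$, where $|z|>\rho$. With $\bv=\bu+\bn\hat p$ we have
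\begin{equation}\label{eq:eig}
(z-1)\bu=-\tau\Lambda\bv,\qquad(z-1)\hat p=\sigma(\omega+z-1)\bn^T\bu .
\end{equation}
First, $\bv\ne0$. Indeed, if $\bv=0$, then $\bn^T\bu=0$, by the first equation when $z\ne1$ and by the second when $z=1$. Together with $\bv=0$ this forces $\hat p=0$ and $\bu=0$.

Since $\tau(1+\sigma)=b$ and $\tau\sigma\omega=b-1$, the second equation in \eqref{eq:eig} gives $\tau(z-1)\bn^T\bv=(bz-1)\bn^T\bu$. Combining this with the first equation, we obtain
\[
(z-1)^2\bn^T\bv=(1-bz)\,\bn^T\Lambda\bv,\qquad(z-1)\Pi\bv=-\tau\Pi\Lambda\bv .
\]
Put $E=\Lambda-\bn\bn^T-\tau^{-1}\Pi$. As $2-b=b\rho^2$, these equations become
\begin{equation}\label{eq:eig2}
z(z-b\rho^2)\,\bn^T\bv=(1-bz)\,\bn^TE\bv,\qquad z\,\Pi\bv=-\tau\Pi E\bv .
\end{equation}
Because $b\rho<1$,
\[
|z-b\rho^2|^2-\rho^2|1-bz|^2=(|z|^2-\rho^2)(1-b^2\rho^2)>0 .
\]
Hence $\zeta=(1-bz)/(z(z-b\rho^2))$ is well defined and $|\zeta|<\rho^{-2}$. Equation \eqref{eq:eig2} says that $\bv=\Gamma E\bv$ with $\Gamma=\zeta\bn\bn^T-(\tau/z)\Pi$.

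Let $D=\rho\,\bn\bn^T+(\rho/\tau)^{1/2}\Pi$. Then $\|D\Gamma D\|_2=\max(\rho^2|\zeta|,\rho/|z|)<1$. Condition \eqref{eq:LMI} means $-D^2\preceq E\preceq D^2$, so $\|D^{-1}ED^{-1}\|_2\le1$. The identity
\[
D\bv=(D\Gamma D)(D^{-1}ED^{-1})D\bv
\]
now gives $\bv=0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:U}
Let $W$ be a common admissible stencil, and put $\varepsilon=\varepsilon_\nu(\mu(W))$. The optimal smoothing factor of $\nu$ sweeps of $\sigma$-Uzawa relaxation, over all $3\nu$ parameters, is $\sqrt\varepsilon$. It is attained with $\alpha_j$ from \eqref{eq:cheb} and
\[
\omega_1=\dots=\omega_\nu=1,\qquad\sigma_1=\dots=\sigma_{\nu-1}=0,\qquad\sigma_\nu=\frac{1-\varepsilon}{1+\varepsilon}.
\]
The minimum over all common compact stencils is $\sqrt{\varepsilon_\nu(\mu_d)}$, attained by $W_d$.
\end{theorem}

\begin{proof}
For any common stencil, the errors $(u_n\bn,\hat p)$ form a two-dimensional subspace that is invariant under every sweep. With $a=\lambda_W/\alpha$, a sweep acts on it as
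\[
I-\omega\begin{pmatrix}a&a\\-\sigma(1-a)&\sigma a\end{pmatrix}.
\]
The determinant of this matrix is
\begin{equation}\label{eq:det}
1-\frac\omega\alpha(1+\sigma-\omega\sigma)\lambda_W .
\end{equation}
The determinant of a product of $\nu$ such matrices is therefore $R(\lambda_W)$, where $\deg R\le\nu$ and $R(0)=1$. The spectral radius of the product is at least $|R(\lambda_W)|^{1/2}$. Lemma \ref{lem:poly} gives both lower bounds.

Now take the stated parameters. With $\hat p$ fixed, the $j$th velocity update multiplies $\bu+\bn\hat p$ by $1-\lambda_W/\alpha_j$. The pressure changes only after the last velocity update. The $\nu$ sweeps together thus equal a single sweep \eqref{eq:Usym} with $\alpha=\omega=1$, $\sigma=\sigma_\nu$ and $\Lambda=(1-R_\nu(\lambda_W))I$. Since $|R_\nu(\lambda_W)|\le\varepsilon\le\sqrt\varepsilon$, Lemma \ref{lem:U} applies with $\rho=\sqrt\varepsilon$ and $\tau=\gamma=1$.
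\end{proof}

\begin{remark}
For $W=Q$ and $\nu=1$ we recover the value $\sqrt{1/3}$ of \cite[Theorem 3.6]{He}, at $(\alpha,\omega,\sigma)=(\frac43,1,\frac12)$. For $\nu=2,3,4$ the optimal factors are $1/\sqrt{17}$, $1/\sqrt{99}$ and $1/\sqrt{577}$. Repeating the best single sweep gives only $1/\sqrt9$, $1/\sqrt{27}$ and $1/\sqrt{81}$. The use of more than one velocity step per pressure update is not new; see \cite{GNOR}. The theorem shows that no other parameter schedule has a smaller smoothing factor.
\end{remark}

By Theorem \ref{thm:U}, one sweep with a common nine-point stencil cannot do better than $\sqrt{\mu_2}\approx0.399$. Componentwise stencils can.

\begin{theorem}\label{thm:Uc}
Let $d=2$ and
\[
W^{(1)}=\frac{h^2}{640}\begin{bmatrix}17&56&17\\42&208&42\\17&56&17\end{bmatrix},\qquad
W^{(2)}=\frac{h^2}{640}\begin{bmatrix}17&42&17\\56&208&56\\17&42&17\end{bmatrix}.
\]
One sweep of $\sigma$-Uzawa relaxation with $\alpha=\frac{73}{55}$, $\omega=\frac{11}8$ and $\sigma=\frac5{11}$ has smoothing factor $\frac38$.
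\end{theorem}

\begin{proof}
The symbols correspond to
\[
q_u(x,y)=2.95-1.9x-2.25y+1.7xy,\qquad q_v(x,y)=q_u(y,x).
\]
At $x=y=1$ we have $\Lambda=I$, and \eqref{eq:det} equals $\frac9{64}$. So the smoothing factor is at least $\frac38$.

The parameters are those of Lemma \ref{lem:U} for $\rho=\frac38$, $\tau=\frac{88}{73}$ and $\gamma=\frac{64}{55}$. Condition \eqref{eq:LMI} reads
\begin{equation}\label{eq:goal}
\bn\bn^T+\tfrac{73}{121}\bt\bt^T\preceq\Lambda\preceq\tfrac{73}{55}I ,
\end{equation}
and we verify it on $\Th$.

\emph{Upper bound.} With $e=x-y$,
\[
q_u=2.95-2.075m+0.425m^2+(0.175e-0.425e^2),
\]
and the term in parentheses is less than $0.02$. Writing $m=1+r$ with $r\le1$, we get
\[
mq_u\le1.32+0.095r-0.8r^2+0.425r^3\le1.32+0.095r-0.375r^2<1.327<\tfrac{73}{55}.
\]
By symmetry the same bound holds for $mq_v$.

\emph{Lower bound.} Since $\frac{73}{121}<0.604$, it suffices to prove that the following three quantities are nonnegative:
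\begin{align*}
G_1&=G-1=(2m-1)(1-0.95m)+(1.7m-0.7)\xi,\\
H_1&=H-0.604=2.95m-2.25m^2-0.604+(1.7m+0.7)\xi,\\
\Phi&=G_1H_1-J^2=G_1H_1-0.1225\,\xi(m^2-4\xi).
\end{align*}
Fix $m\in[\frac12,2]$. As functions of $\xi$, both $G_1$ and $H_1$ are increasing, and $\Phi$ is a convex quadratic with derivative
\[
\Phi'=(1.7m-0.7)H_1+(1.7m+0.7)G_1-0.1225(m^2-8\xi).
\]
By \eqref{eq:region}, it is enough to show that $G_1,H_1,\Phi,\Phi'\ge0$ at $\xi=\max(0,m-1)$.

First let $m\le1$ and $\xi=0$. Then $G_1\ge0.05(2m-1)\ge0$. The function $H_1$ is concave in $m$, with values $0.3085$ at $m=\frac12$ and $0.096$ at $m=1$. Hence $H_1\ge0.5-0.41m>0$, and $\Phi=G_1H_1\ge0$. The two lower bounds also give
\[
\Phi'\ge-0.385+1.122m-0.6495m^2 .
\]
The right side is concave and is positive at $m=\frac12$ and $m=1$. So $\Phi'>0$.

Next let $m=1+r$ and $\xi=r$, with $0\le r\le1$. Then
\[
G_1=(1-r)(0.05+0.2r)\ge0.05(1-r),\qquad H_1=0.096+0.85r-0.55r^2\ge0.096+0.3r .
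\]
Since $m^2-8\xi\le1$, we have $\Phi'\ge H_1+2.4G_1-0.1225\ge0.0935+0.18r>0$. Finally,
\[
\Phi=(1-r)(0.0048-0.0608r+0.265r^2-0.11r^3).
\]
For $r\le\frac12$ the cubic is at least $0.0048-0.0608r+0.21r^2$, which has negative discriminant. For $r\ge\frac12$ it is at least $r(0.155r-0.0608)>0$. This proves \eqref{eq:goal}.
\end{proof}

\begin{remark}\label{rem:gap}
The gain from componentwise compact stencils is limited. On the axis $\theta_2=0$, the matrix $\Lambda$ is diagonal in the basis $\bn,\bt$. Its entries are polynomials of degree at most two in $x\in[\frac12,1]$ without constant term. By \eqref{eq:flag}, \eqref{eq:det} and the Chebyshev bound on $[\frac12,1]$, one sweep cannot do better than $1/T_2(3)=\frac1{17}$ for exact BSR, or $1/\sqrt{17}$ for $\sigma$-Uzawa relaxation.
\end{remark}

\section{Two-grid convergence and cost}\label{sec:perf}

We report no numerical experiments. For one scheme we prove that the better smoothing carries over to the two-grid method.

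\subsection{Two-grid performance}

Let $d=2$, and define the coarse operator by rediscretization with mesh size $2h$. As in \cite{NW,He}, we restrict the velocity residuals with the six-point stencil, whose weights are $(\frac14,\frac12,\frac14)$ in the normal direction and $(\frac12,\frac12)$ in the tangential direction. The continuity residual is averaged over four cells. The velocity is interpolated bilinearly, and the pressure bilinearly or by piecewise constants. The LFA two-grid factor is the supremum of the spectral radius of the two-grid symbol over the low frequencies $\bth\in[-\frac\pi2,\frac\pi2)^2\setminus\{0\}$.

\begin{theorem}\label{thm:TG}
With these components and one sweep of exact BSR per cycle, using $W_2$, $\omega=1$ and $\alpha=1/(1-\mu_2)$, the LFA two-grid factor is at most $(1-\mu_2)/4<0.211$.
\end{theorem}

\begin{proof}
\emph{Reduction to a $4\times4$ matrix.} The quantities $x,y,m,\xi$ now refer to the low frequency $\bth$. A subscript $k\in\{0,1\}^2$ refers to the harmonic $\bth+\pi k$. For this harmonic put $c_j=\cos((\theta_j+\pi k_j)/2)$ and $\chi_k=c_1^2c_2^2$. The velocity restriction and interpolation have the symbols
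\[
\mathcal R_k=\diag\big((-1)^{k_2}c_1^2c_2,\ (-1)^{k_1}c_1c_2^2\big),\qquad
\mathcal P_k=\diag(c_2^2,c_1^2)\,\mathcal R_k .
\]
The coarse Laplacian has the symbol $4m_c/h^2$, where $m_c=x(1-x)+y(1-y)$. The coarse divergence-free direction is $\bt_c=(-\sin\theta_2,\sin\theta_1)^T/(2\sqrt{m_c})$. Multiplication gives
\begin{equation}\label{eq:transfer}
\bt_c^T\mathcal R_k\bn_k=0,\qquad
\bt_c^T\mathcal R_k\bt_k=\chi_k\sqrt{m_k/m_c},\qquad
\bt_k^T\mathcal P_k\bt_c=\chi_k\sqrt{m_c/m_k}.
\end{equation}
By \eqref{eq:BSRsym}, the sweep annihilates pure pressure errors and maps $\bu_k$ to $s_k\bt_k\bt_k^T\bu_k$, where
\[
s_k=\mu_2-(1-\mu_2)f_k,\qquad f_k=\lambda_{W_2}(\bth+\pi k)-1 .
\]
By the first identity in \eqref{eq:transfer}, pressure errors cause no coarse velocity correction. The nonzero two-grid eigenvalues are therefore those of the map induced on divergence-free velocities. In the coordinates $m_k\bt_k^T\bu_k$, \eqref{eq:transfer} shows that this map is $SK$, with
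\[
S=\diag(s_k),\qquad K=I-\frac{vv^T}{m_c},\qquad v_k=\chi_k\sqrt{m_k}.
\]
Put $\chi=\chi_{00}=(1-x)(1-y)$. Summation gives $v^Tv=m_c-4\chi\xi$, so $0\preceq K\preceq I$. Thus $SK$ has the same eigenvalues as the symmetric matrix $K^{1/2}SK^{1/2}$.

\emph{Reduction to a scalar inequality.} The proof of Theorem \ref{thm:values} shows that $mq_2\le\kappa_2$ on the whole diagonal of $[0,1]^2$, and hence on all of $[0,1]^2$. So $s_k\ge-\mu_2$, and all eigenvalues are at least $-\mu_2$. We have $f_k\ge0$ for $k\ne00$. If also $f_{00}\ge0$, then all eigenvalues are at most $\mu_2<(1-\mu_2)/4$.

Suppose now that $f_{00}=\frac32m\xi-(1-m)(1-2m)<0$. Then $m<\frac12$, and by continuity we may assume $\xi>0$. In this case $K^{-1}=I+vv^T/(4\chi\xi)$. The required inequality $S\preceq\frac14(1-\mu_2)K^{-1}$ follows from
\begin{equation}\label{eq:psd}
\diag(f_k)+\frac{vv^T}{16\chi\xi}\succeq0 .
\end{equation}
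The estimates below show that $f_k>0$ for $k\ne00$. Put $Z_k=v_k^2/|f_k|$. For $a\in\mathbb R^4$, the Cauchy--Schwarz inequality gives
\[
(v_{00}a_{00})^2\le\Big(16\chi\xi+\sum_{k\ne00}Z_k\Big)\Big(\frac{(v^Ta)^2}{16\chi\xi}+\sum_{k\ne00}f_ka_k^2\Big).
\]
Hence \eqref{eq:psd} holds if
\begin{equation}\label{eq:Z}
Z_{00}-Z_{10}-Z_{01}-Z_{11}\ge16\chi\xi .
\end{equation}

\emph{Proof of \eqref{eq:Z}.} Since $\chi\ge1-m$, we have $Z_{00}\ge\chi m/(1-2m)$. Next,
\begin{align*}
\frac{f_{10}}{m_{10}}&=\frac{1-y}{1-x}\Big(x(1-2x)+\frac y{(2-x)(1-x+y)}\Big)+\frac{xy(1-x)}{2(2-x)}\\
&\ge\frac{1-y}{1-x}\Big(x(1-2x)+\frac y{2(1+y)}\Big).
\end{align*}
With $L_1=2x(1+y)(1-2x)+y$, this yields
\[
Z_{10}\le\chi\Big(\frac x{1-2x}-\frac\xi{(1-2x)L_1}\Big).
\]
Exchanging $x$ and $y$ defines $L_2$ and bounds $Z_{01}$. Also,
\[
\frac{f_{11}}{m_{11}}=\frac{m(1-m)}{2(2-m)}+\frac32\xi\ge\frac{m(1-m)}4,
\qquad\text{so}\qquad Z_{11}\le\frac{4\xi^2}{m(1-m)}\le\frac{\chi\xi m}{(1-m)^2}.
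\]
We have $L_1+L_2\le3m$ and $(1-2x)(1-2y)\le(1-m)^2$. With the arithmetic--geometric mean inequality we obtain
\begin{align*}
\frac{Z_{00}-Z_{10}-Z_{01}-Z_{11}}{\chi\xi}
&\ge\frac{4(1-m)}{(1-2m)(1-2x)(1-2y)}\\
&\qquad+\frac1{(1-2x)L_1}+\frac1{(1-2y)L_2}-\frac m{(1-m)^2}\\
&\ge\frac{4-m}{(1-m)(1-2m)}+\frac4{3m(1-m)}
=\frac{4+4m-3m^2}{3m(1-m)(1-2m)} .
\end{align*}
The last expression is at least $16$ if $4-44m+141m^2-96m^3\ge0$. For $m=0.2+r$ with $r<0.3$, this cubic equals
\[
0.072+0.88r+83.4r^2-96r^3\ge0.072+0.88r+54r^2>0 .\qedhere
\]
\end{proof}

\begin{remark}
The measured one-sweep two-grid factors of mass-based DR and IBSR in \cite{He} are close to $\frac13$. They were obtained with the lower-order interpolation $\mathcal P_k=\mathcal R_k$, which is not sufficient for Theorem \ref{thm:TG}. With it, the same reduction gives the eigenvalues $\pm\sqrt{s_{00}s_{10}}$ on the axis $\theta_2=0$, and these tend to $\pm\sqrt{\mu_2}$ as $\theta_1\to0$.
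\end{remark}

\subsection{Cost comparison}

Table \ref{tab:one} lists the smoothing factors of one sweep. The new stencils have the same sparsity pattern as the mass stencil in the same dimension. Each scheme therefore performs the same sparse matrix operations as its mass-based counterpart. Exact BSR still needs a Schur complement solve, whereas DR, IBSR and $\sigma$-Uzawa relaxation are explicit. Since $W_d$ has $3^d$ points, the bound $\mu_d<\frac3{11}$ does not mean that the work is independent of $d$.

\begin{table}[ht]
\centering
\caption{Smoothing factors of one sweep. Entries for a common stencil are optimal over the parameters. Citations give the origin of the stencil.}\label{tab:one}
\medskip
\begin{tabular}{cl|cccc}
\hline
$d$&Stencil&DR&BSR&IBSR&$\sigma$-Uzawa\\
\hline
2&Jacobi \cite{HM}&0.600&0.600&0.600&0.775\\
2&mass \cite{GH,He}&0.333&0.333&0.333&0.577\\
2&$W_2$ \cite{HLW}&0.160&0.160&0.160&0.399\\
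2&componentwise&no gain&$1/9$&not studied&$3/8$\\
\hline
3&mass \cite{GH}&0.618&0.618&0.618&0.786\\
3&seven-point \cite{HLW}&0.342&0.342&0.342&0.585\\
3&$W_3$&0.197&0.197&0.197&0.444\\
\hline
any&$W_d$&$<3/11$&$<3/11$&$<3/11$&$<\sqrt{3/11}$\\
\hline
\end{tabular}
\end{table}

Table \ref{tab:nu} shows the effect of Theorem \ref{thm:U}. The optimal schedule is also cheaper than $\nu$ identical sweeps, because it omits $\nu-1$ pressure updates.

\begin{table}[ht]
\centering
\caption{Smoothing factors of $\nu$ sweeps of $\sigma$-Uzawa relaxation.}\label{tab:nu}
\medskip
\begin{tabular}{l|ccc}
\hline
&$\nu=1$&$\nu=2$&$\nu=3$\\
\hline
$Q$, fixed parameters \cite{He}&0.577&0.333&0.192\\
$Q$, optimal schedule&0.577&0.243&0.101\\
$W_2$, optimal schedule&0.399&0.114&0.032\\
$W_3$, optimal schedule ($d=3$)&0.444&0.141&0.044\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

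For the MAC scheme with a common compact stencil, we have determined the optimal LFA smoothing factors of distributive, exact Braess--Sarazin and $\sigma$-Uzawa relaxation in every dimension $d\ge2$ and for every number of sweeps. We have done the same for one sweep of inexact Braess--Sarazin relaxation. The single explicit stencil $W_d$ attains all these optima. In two dimensions, componentwise nine-point stencils lower the one-sweep factors further, to $\frac19$ for exact Braess--Sarazin and $\frac38$ for $\sigma$-Uzawa relaxation.

The componentwise optima lie in $[\frac1{17},\frac19]$ and $[1/\sqrt{17},\frac38]$, respectively, and their values remain open. We have bounded the two-grid factor only for exact Braess--Sarazin relaxation with $W_2$ and bilinear velocity interpolation. Two-grid factors of the other schemes and the influence of boundaries are not covered by this analysis.

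\end{document}
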